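\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\poly}{\mathsf{P}}
\newcommand{\e}{\bm{e}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Safe Multi-Task Bayesian Optimization with a Warped Simulator: Polynomial Sample Complexity and a Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-task Bayesian optimization uses a cheap simulator to save evaluations of an expensive system. This paper treats a simulator that is correct only up to an unknown smooth warp of the input, an unknown monotone distortion of the output, and an additive discrepancy. The simulator is a Mat\'ern Gaussian process of smoothness $\nu>1$ and amplitude $\zeta$ with an arbitrary Lipschitz mean. We show that the best value reachable along a safe path of given length can be attained, up to the discrepancy, with a number of safe evaluations that is polynomial in the dimension $d$. Without the simulator, exponentially many are needed. In the Bayesian view, where the mismatch is independent of the simulator, two bounded derivatives of the warp suffice. In the frequentist view, where the guarantee must cover all mismatches with $s$ bounded derivatives, a bound polynomial in $d$ and $1/\zeta$ exists if and only if $s>\nu$. The optimal exponent of $1/\zeta$ in high dimension is $2$ in the first view and $2s/(s-\nu)$ in the second.
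\end{abstract}

Tuning a controller on a real plant is slow, and a bad choice of parameters can cause damage. Safe Bayesian optimization (BO) therefore evaluates only inputs whose cost is, with high probability, below a threshold \cite{sui}. Like any global search, it can need exponentially many evaluations in the number of parameters. Multi-task BO \cite{swersky} tries to move this burden to a simulator, which is coupled to the plant through a Gaussian process (GP).

L\"ubsen and Eichler \cite{source}, building on \cite{towards}, show how this can be done safely when the correlation between the tasks is unknown. They use the intrinsic co-regionalization model (ICM), in which the tasks are linear combinations of latent functions evaluated at the \emph{same} input. They demonstrate the saving of evaluations numerically and do not bound it. In their synthetic benchmarks, the simulator is a \emph{shifted} copy of the objective, which lies outside the model. They observe that some information is still transferred, and name the loss of performance under larger mismatch as a limitation of the ICM.

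Input mismatch is natural in control. If the gain of a plant is modeled incorrectly, a PI controller produces the tracking error that a rescaled PI controller produces in simulation. Calibration curves and cross-couplings lead to nonlinear changes of the parameters. The values of the two tasks at the same input can then be almost uncorrelated, although the simulator contains the entire cost landscape. We ask whether such a simulator removes the curse of dimensionality. Learning the change of coordinates everywhere is not an option, since a smooth map of $\R^d$ has exponentially many degrees of freedom.

Existing guarantees for transfer require the tasks to be uniformly close \cite{kandasamy}, or their difference to have a small information gain \cite{lin}. Neither holds for a Mat\'ern sample and a distant shift of it. Parametric input warps between tasks are fitted in \cite{snoek,pan} and assessed empirically. For a single task, \cite{library} studies regret when the warp comes from a finite library. The closest earlier idea is \emph{space mapping} \cite{bandler94,bandler04}. It matches responses of the system to a point of the simulator and applies quasi-Newton steps to the resulting map. Non-uniqueness of the match is a known difficulty of that method, and matching several nearby points is a known remedy. Our algorithm has this structure, and it also resembles terrain navigation \cite{terrain}. Fine-scale fluctuations are used to estimate deformations of a planar random field in \cite{anderes}. We are not aware of an earlier bound, polynomial in the dimension, for matching or for global optimization under a nonparametric warp.

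This manuscript makes three contributions:
\begin{enumerate}
\item We prove that polynomially many evaluations in a small neighborhood of an input identify the corresponding input of the simulator among all candidates (Lemmas~\ref{lem:freq} and~\ref{lem:bayes}).
\item We obtain a safe algorithm with polynomial sample complexity (Theorem~\ref{th:upper}). This is an exponential gain over every single-task method (Proposition~\ref{prop:single}).
\item We prove lower bounds which show that the smoothness threshold $s>\nu$ and both exponents of $1/\zeta$ are exact (Theorem~\ref{th:lower}).
\end{enumerate}

\section{Fundamentals}
We write $|\cdot|$ for the Euclidean norm and $B(\varrho)$ for the closed ball of radius $\varrho$ about the origin of $\R^d$, $d\ge2$. The canonical basis vectors are $\e_1,\dots,\e_d$. Derivatives $\nabla^i$ are measured in the operator norm of multilinear maps. A real number $\nu>1$ and an integer $s\ge2$ are fixed. The positive constants $c,C$ depend only on $\nu$ and $s$ and may change from line to line.

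\subsection{Gaussian Processes}
Let $\xi\sim\mathcal{GP}(0,k)$, where $k$ is the Mat\'ern kernel of smoothness $\nu$ with unit variance and unit lengthscale. The integral formula for the Bessel function gives
\begin{equation}\label{eq:mix}
k(z)=\int_0^\infty e^{-t|z|^2}\,\pi(\mathrm{d}t),
\end{equation}
where $z$ is the difference of the inputs. The probability measure $\pi$ has density proportional to $t^{-1-\nu}e^{-\nu/(2t)}$ and does not depend on $d$.

Restricting the integral to $(0,1]$ defines a kernel $k_0$, and restricting it to $(4^{j-1},4^j]$ defines $k_j$ for $j\ge1$. Hence $\xi=\sum_{j\ge0}\xi_j$ with independent smooth $\xi_j\sim\mathcal{GP}(0,k_j)$. Put $v_j=k_j(0)$. For $j\ge1$ and $q=2^{-j}$,
\begin{equation}\label{eq:band}
\begin{gathered}
cq^{2\nu}\le v_j\le Cq^{2\nu},\\
e^{-|z|^2/q^2}\le k_j(z)/v_j\le e^{-|z|^2/(4q^2)}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:reg}
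Let $\varrho\ge2$ and $0<\delta\le1/4$. With probability at least $1-\delta$, for all $j\ge0$ and $0\le i\le s$,
\[
\sup_{B(\varrho)}\|\nabla^i\xi_j\|\le C\,2^{j(i-\nu)}\sqrt{d(j+1)\ln(\varrho/\delta)}.
\]
In particular, $|\xi|,|\nabla\xi|\le C\sqrt{d\ln(\varrho/\delta)}$ on $B(\varrho)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reg}.
\end{IEEEproof}

\subsection{Warped Supplementary Tasks}
The main task is $f_1$ and the simulator is $f_2$. A single number $\Lambda\ge1$ collects all regularity bounds.

\begin{assum}\label{as:sim}
The simulator is $f_2=m+\zeta\xi$ with $0<\zeta\le1$. The mean $m:\R^d\to\R$ is deterministic and $\Lambda$-Lipschitz, and $|m(0)|\le\Lambda$.
\end{assum}

For $m=0$ and $\zeta=1$ this is the usual GP prior. For small $\zeta$ the simulator is an arbitrary Lipschitz function with a slight random perturbation, as in smoothed analysis \cite{spielman}.

\begin{assum}\label{as:mis}
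The main task is
\[
f_1(x)=\varphi\big(f_2(\psi(x))\big)+r(x).
\]
The \emph{mismatch} $(\psi,\varphi,r)$ is unknown and satisfies the following bounds.
\begin{itemize}
\item The warp $\psi$ is a $C^2$ diffeomorphism of $\R^d$. The quantities $|\psi(0)|$, $\|\nabla\psi\|$, $\|\nabla^2\psi\|$ and $\|\nabla(\psi^{-1})\|$ are at most $\Lambda$.
\item The link $\varphi:\R\to\R$ is $C^1$, with $|\varphi(0)|\le\Lambda$ and $1/\Lambda\le\varphi'\le\Lambda$.
\item The discrepancy $r$ is $\Lambda$-Lipschitz, with $|r(0)|\le\Lambda$.
\end{itemize}
\end{assum}

The ICM with two tasks, unit variances and correlation $\rho\ge1/\Lambda$ has $f_2=\xi$, $\psi=\id$, $\varphi(y)=\rho y$ and $r=\sqrt{1-\rho^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. Only the values of $r$ on a ball will matter. There, Lemma~\ref{lem:reg} supplies the required bounds with high probability for a $\Lambda$ of polynomial size.

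An evaluation of the main task at $x$ returns $f_1(x)$ plus independent centered Gaussian noise of variance $\sigma^2$. Only these evaluations are counted. The algorithm has unlimited access to $f_2$ and knows $m$ and all numerical parameters.

\section{Safe Bayesian Optimization}
Let $T$ be the safety threshold and let the origin be the initial input. Fix a path length $\ell\ge1$, an accuracy $0<\eps\le1$ and a failure probability $0<\delta\le1/4$. Put
\begin{gather*}
R=8\Lambda^2\ell,\qquad \X=B(R),\qquad \Z=B(3\Lambda R),\\
\Delta=\max_{\X}r-\min_{\X}r .
\end{gather*}
Every warp maps $\X$ into $\Z$. The \emph{reachable set} $\mathcal{R}$ consists of the endpoints of all paths of length at most $\ell$ that start at $0$ and along which $f_1\le T-\Delta-\eps$. If $T$ is large, then $\mathcal{R}=B(\ell)$.

\begin{definition}\label{def:solve}
An algorithm \emph{solves the problem with $N$ evaluations} if it evaluates $f_1$ at most $N$ times, always in $\X$, and returns $\hat x\in\X$ such that the following holds with probability at least $1-\delta$. If $f_1(0)\le T-\eps$, then every evaluated input $x$ satisfies $f_1(x)\le T$, and
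\begin{equation}\label{eq:goal}
f_1(\hat x)\le\inf_{\mathcal{R}}f_1+\Delta+\eps .
\end{equation}
\end{definition}

The algorithm does not know $\Delta$. The warp and the link cause no loss in \eqref{eq:goal}, however far they are from the identity. To state sample sizes, let
\[
\Theta=\frac{d\Lambda\ell(1+\sigma)}{\eps\zeta\delta},\qquad
\poly=\left(\frac{d\Lambda\ell\ln\Theta}{\eps}\right)^{C}.
\]
The exponent $C$ may differ between occurrences of $\poly$.

\subsection{Bayesian vs Frequentist}
As in \cite{source}, we consider two statistical views. Here they differ in how the mismatch may depend on the simulator.
\begin{itemize}
\item[(B)] The mismatch is independent of $\xi$. It is a hyperparameter with an arbitrary unknown hyper-prior, which may be a point mass.
\item[(F$_s$)] The mismatch may depend on $\xi$ in any way. The derivatives of $\psi,\varphi,r$ of orders $1,\dots,s$ are continuous and bounded by $\Lambda$.
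\end{itemize}
An algorithm must satisfy Definition~\ref{def:solve} for every mismatch allowed by the view. Thus (F$_s$) asks that, for a typical simulator, the guarantee hold for every compatible main task.

\subsection{Safe Navigation}
By Lemma~\ref{lem:reg}, there are a known number $1\le L\le\poly$ and an event $\mathcal{E}_0$, determined by $\xi$ and of probability at least $1-\delta/3$, with the following properties. On $\mathcal{E}_0$ we have $|f_2|\le L$ on $\Z$, the functions $f_2$ and $\varphi\circ f_2$ are $L$-Lipschitz on $\Z$, and $f_1$ is $L$-Lipschitz on $\X$.

We first reduce optimization to the estimation of $\psi$ at single points.

\begin{definition}
Let $0<\eta\le1$. An \emph{$(\eta,K)$-locator of cost $n\ge1$} is a procedure that can be called at any $x\in B(R-1)$. It makes at most $n$ evaluations within distance $\eta$ of $x$ and returns a point $\hat z(x)$. With probability at least $1-\delta/3$, either $\mathcal{E}_0$ fails or each of $K$ adaptively placed calls satisfies $|\hat z(x)-\psi(x)|\le\eta$.
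\end{definition}

The algorithm plans routes in the simulator and follows them by Newton steps. It certifies safety through a Lipschitz bound, as in \cite{fiedler}. Set
\[
\tau=\min\left\{\frac1{48\Lambda^3\sqrt d},\frac{\eps}{48\Lambda L}\right\},\qquad \eta=\tau^2,
\]
and $J=\lceil\Lambda\ell/\tau\rceil+1$. An initial call gives $z_0=\hat z(0)$. A \emph{chain} is a sequence $z_0,\dots,z_J$ with this first point and with steps of length at most $\tau$. The \emph{levels} are the numbers
\[
b=f_2(z_0)+\frac{l\eps}{8\Lambda},\qquad l=0,\dots,\lceil8\Lambda LJ\tau/\eps\rceil .
\]
For each level $b$ the algorithm proceeds as follows.
\begin{enumerate}
\item Among the chains with $f_2(z_i)\le b$ for all $i$, choose one that minimizes $f_2(z_J)$. Set $x_0=0$.
\item For $i=0,\dots,J-1$:
\begin{enumerate}
\item Estimate $f_1(x_i)$ by averaging. Abandon the level if the estimate exceeds $T-\eps/4$.
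\item Call the locator at $x_i$ and at the points $x_i+\tau\e_l$. Form the matrix $\hat A$ with columns $(\hat z(x_i+\tau\e_l)-\hat z(x_i))/\tau$, $l=1,\dots,d$.
\item Put $v=\hat A^{-1}(z_{i+1}-\hat z(x_i))$. Abandon the level if $\hat A$ is singular or $|v|>6\Lambda\tau$. Otherwise set $x_{i+1}=x_i+v$.
\end{enumerate}
\item Estimate $f_1(x_J)$ and record $x_J$.
\end{enumerate}
The output is the recorded point with the smallest estimate, or $0$ if there is none. The numbers of calls and of estimates are bounded by a known $K\le\poly$, and $1/\eta\le\poly$. These values of $\eta$ and $K$ are used from now on.

\begin{lemma}\label{lem:nav}
Given an $(\eta,K)$-locator of cost $n$, this algorithm solves the problem with $N\le\poly\,(n+\sigma^2)$ evaluations.
\end{lemma}
\begin{IEEEproof}
All iterates and calls lie within distance $6\Lambda\tau J+\tau\le R-1$ of the origin. Use $1+\lfloor C\sigma^2\eps^{-2}\ln(K/\delta)\rfloor$ evaluations per estimate, which gives the bound on $N$. With probability at least $1-\delta$, the event $\mathcal{E}_0$ holds, all calls are $\eta$-accurate and all estimates are $\eps/8$-accurate. Assume this, and assume $f_1(0)\le T-\eps$.

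\emph{Safety.} The origin and the initial call are safe because $L\eta\le\eps$. If $x_i$ passes the test in step 2a, then $f_1(x_i)\le T-\eps/8$. The subsequent calls evaluate within distance $6\Lambda\tau$ of $x_i$, and $x_{i+1}$ lies within the same distance. These inputs are safe because $6\Lambda\tau L\le\eps/8$.

\emph{Tracking.} We claim that $|\psi(x_i)-z_i|\le\tau$ and that step 2c never abandons a level. The inequality holds for $i=0$. Suppose it holds for $i$, and let $A=\nabla\psi(x_i)$. Each column of $\hat A-A$ has norm at most $2\eta/\tau+\Lambda\tau/2\le3\Lambda\tau$. Therefore $\|\hat A-A\|\le1/(16\Lambda)$ and $\|\hat A^{-1}\|\le2\Lambda$. Since $|z_{i+1}-\hat z(x_i)|\le3\tau$, we get $|v|\le6\Lambda\tau$. Taylor's theorem gives
\begin{align*}
|\psi(x_{i+1})-z_{i+1}|&\le\eta+\|A-\hat A\|\,|v|+\tfrac12\Lambda|v|^2\\
&\le\tau^2+\tfrac38\tau+18\Lambda^3\tau^2\le\tau .
\end{align*}

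\emph{Optimality.} Let $x^*\in\mathcal{R}$, $g=\varphi\circ f_2$ and $r_+=\max_\X r$. The image under $\psi$ of a path to $x^*$ as in the definition of $\mathcal{R}$ has length at most $\Lambda\ell$, and $g\le T-\eps-r_+$ on it. Subdividing the image gives a chain with $z_0^*=z_0$, $z_1^*=\psi(0)$ and $z_J^*=\psi(x^*)$. On this chain, $g\le T-\eps-r_++L\tau$. Some level $b$ exceeds $\max_if_2(z_i^*)$ by an amount in $[0,\eps/(8\Lambda)]$. For this level,
\[
f_1(x_i)\le\varphi(b)+L\tau+r_+\le T-\tfrac78\eps+2L\tau\le T-\tfrac12\eps ,
\]
so every test is passed. The chain $(z_i^*)$ is feasible in step 1 and $\varphi$ is increasing. Hence
\[
f_1(x_J)\le g(z_J^*)+L\tau+r_+\le f_1(x^*)+\Delta+L\tau .
\]
Selecting the output by the estimates loses at most another $\eps/4$.
\end{IEEEproof}

\subsection{Frequentist Statistics}
The first locator scans a segment of length $h$. Up to an error of order $h^s$, the mismatch along the segment is described by $O(d)$ Taylor coefficients. The simulator has unpredictable fluctuations of order $\zeta h^\nu$ there. For $s>\nu$ and small $h$, these fluctuations dominate the error and identify the position. The proof compares a covering number with a small-ball probability, as in probabilistic embedding theorems \cite{sauer}.

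\begin{lemma}\label{lem:freq}
Under (F$_s$) with $s>\nu$, there is an $(\eta,K)$-locator of cost at most $\poly\,(1+\sigma^2\zeta^{-2s/(s-\nu)})$. Each call uses at most $Cd\ln\Theta$ distinct inputs.
\end{lemma}
\begin{IEEEproof}
The integer $n$ and the length $h\le\eta/(8\Lambda)$ are chosen below. A \emph{configuration} $\theta=(x,\psi,\varphi,r)$ consists of a point $x\in B(R-1)$ and a deterministic mismatch with the bounds of Assumption~\ref{as:mis} and (F$_s$). Put $x_i=x+(ih/n)\e_1$ and
\[
F_\theta=\big(\varphi(f_2(\psi(x_i)))+r(x_i)\big)_{i=1}^n .
\]
We call $\psi(x)$ the \emph{position} of $\theta$.

\emph{A finite family.} Consider pairs $(\theta,y)$ with $|y|\le L$. Associate with each pair the vector consisting of $y$ and the derivatives of orders $0,\dots,s-1$ of three functions: $t\mapsto\psi(x+t\e_1)$ at $0$, $t\mapsto r(x+t\e_1)$ at $0$, and $\varphi$ at $y$. This vector has $s(d+2)+1$ entries and norm at most $\poly$. There is thus a deterministic family $\Net$ of pairs whose vectors are $h^s$-dense among all such vectors, with
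\begin{equation}\label{eq:net}
\ln|\Net|\le Cd\ln(\poly/h).
\end{equation}

Assume $\mathcal{E}_0$. Given $\theta$, take $y=f_2(\psi(x))$ and let $(\tilde\theta,\tilde y)\in\Net$ be the representative of $(\theta,y)$. By Taylor's theorem, $|\psi(x_i)-\tilde\psi(\tilde x_i)|$ and $|r(x_i)-\tilde r(\tilde x_i)|$ are at most $C\Lambda h^s$. The values $w_i=f_2(\psi(x_i))$ and $\tilde w_i=f_2(\tilde\psi(\tilde x_i))$ therefore satisfy $|w_i-\tilde w_i|\le CL\Lambda h^s$. Also $|w_i-y|\le L\Lambda h$. Expanding the two links at $y$ and $\tilde y$ gives
\[
|\varphi(w_i)-\tilde\varphi(\tilde y+w_i-y)|\le\poly h^s .
\]
The argument of $\tilde\varphi$ differs from $\tilde w_i$ by at most $\poly h^s$. Consequently,
\begin{equation}\label{eq:approx}
\|F_\theta-F_{\tilde\theta}\|_\infty\le\omega:=Qh^s ,
\end{equation}
where $1\le Q\le\poly$ is known and does not depend on $n$ or $h$.

\emph{Separation.} We now work without conditioning on $\mathcal{E}_0$. Fix two configurations $\theta,\theta'$ from $\Net$ whose positions are more than $3\eta/4$ apart. The $2n$ points $\psi(x_i)$ and $\psi'(x_i')$ have mutual distances at least $\alpha=h/(n\Lambda)$. For $t\ge t_0=\ln(4n)/\alpha^2$, the Gram matrix of $e^{-t|z|^2}$ on these points has off-diagonal row sums at most $1/2$. By \eqref{eq:mix}, the smallest eigenvalue of the Gram matrix of $k$ is at least
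\[
\tfrac12\pi([t_0,\infty))\ge\lambda^2,\qquad
\lambda:=c\left(\frac{h}{\Lambda n^2}\right)^{\nu}.
\]
Condition on the values $\xi(\psi'(x_i'))$, which determine $F_{\theta'}$. The vector $(\xi(\psi(x_i)))_i$ is then Gaussian with covariance at least $\lambda^2I$, so its density is at most $(2\lambda)^{-n}$. The inequality $\|F_\theta-F_{\theta'}\|_\infty\le4\omega$ confines each of its entries to an interval of length at most $8\Lambda\omega/\zeta$. This inequality therefore has probability at most $2^{-n}$, provided that
\begin{equation}\label{eq:scale}
8\Lambda Qh^s\le\zeta\lambda .
\end{equation}

Since $s>\nu$, there is a largest $h\le\eta/(8\Lambda)$ that satisfies \eqref{eq:scale}. For this choice, $1/h\le\poly n^C\zeta^{-1/(s-\nu)}$, and \eqref{eq:net} gives $\ln|\Net|\le Cd\ln(\Theta n)$. Take $n=\lceil C'd\ln\Theta\rceil$ with a sufficiently large constant $C'$. Then $|\Net|^22^{-n}\le\delta/6$. Except with this probability, all pairs from $\Net$ with positions more than $3\eta/4$ apart satisfy $\|F_\theta-F_{\theta'}\|_\infty>4\omega$.

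\emph{The locator.} At each $x_i$, average $1+\lfloor C\sigma^2\omega^{-2}\ln(nK/\delta)\rfloor$ evaluations, and collect the averages in $\bar y\in\R^n$. Except with probability $\delta/6$, all averages in all calls are $\omega$-accurate. Return the position of a configuration $\theta'$ from $\Net$ that minimizes $\|F_{\theta'}-\bar y\|_\infty$.

By \eqref{eq:approx}, the representative $\tilde\theta$ of the true configuration achieves a value of at most $2\omega$. Hence $\|F_{\tilde\theta}-F_{\theta'}\|_\infty\le4\omega$, and the returned position is within $3\eta/4+h^s\le\eta$ of $\psi(x)$. The events concerning $\xi$ do not refer to the true mismatch, so it may depend on $\xi$. The bound on the cost follows from $1/\omega\le h^{-s}\le\poly\zeta^{-s/(s-\nu)}$.
\end{IEEEproof}

\subsection{Bayesian Statistics}
Under (B), the mismatch may be much rougher than $\xi$, and the Taylor error may exceed the fluctuations of $\xi$ at every scale. Independence, however, allows this error to be averaged out. We correlate the observations with a single component $\xi_j$. The warp then has to be matched only to the correlation length of $\xi_j$, for which an affine approximation suffices. A lattice of sufficiently high dimension provides enough nearly independent points within the range of that approximation.

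We use two standard facts. For jointly Gaussian centered $U,V$ and a $C^1$ function $F$ with bounded derivative,
\begin{equation}\label{eq:stein}
\E[F(U)V]=\E[F'(U)]\,\E[UV].
\end{equation}
Its use for removing an unknown link is classical, see \cite{plan}. Second, for a standard Gaussian vector $G$, an integrable $C^1$ function $F$ and $\beta\ge2$, Pisier's inequality \cite{pisier} gives
\begin{equation}\label{eq:pisier}
\|F(G)-\E F(G)\|_{L^\beta}\le2\sqrt\beta\,\big\||\nabla F(G)|\big\|_{L^\beta}.
\end{equation}

\begin{lemma}\label{lem:bayes}
Under (B) with $d\ge4\nu+4$, there is an $(\eta,K)$-locator of cost at most $(\poly(1+\sigma^2)/\zeta)^C$. If $d\ge C\ln\Theta$, the cost can be taken at most $\poly\,(1+\sigma^2)\zeta^{-2}$.
\end{lemma}
\begin{IEEEproof}
The integers $M\ge2$ and $1\le D\le d$ are chosen below. Let
\[
\mathcal{U}=\{0,\dots,M-1\}^D\times\{0\}^{d-D},\qquad n=M^D .
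\]
Let $q=2^{-j}$ be the largest power of two not exceeding $\eta/(16\Lambda^3D^2M^2)$. Put $h=2\Lambda\sqrt D\,q$ and $\varrho=2\Lambda DMq$. For $u\in\mathcal{U}$,
\begin{equation}\label{eq:geom}
|hu|\le\varrho,\quad \Lambda\varrho^2\le\frac q4,\quad
\Lambda\varrho\le\frac{\eta}{16},\quad \Lambda q\le\frac\eta{64}.
\end{equation}

\emph{A finite family.} A \emph{pattern} is an array $p=(\psi'(x'+hu))_{u\in\mathcal{U}}$, where $x'\in\X$ and $\psi'$ is any warp allowed by Assumption~\ref{as:mis}. Associate with it the vector consisting of $\psi'(x')$ and the first $D$ columns of $\nabla\psi'(x')$. If two such vectors are within $q/8$, then Taylor's theorem and \eqref{eq:geom} give $\max_u|p_u-p'_u|\le q/2$. Hence there is a deterministic family $\Net$ of patterns that approximates every pattern to within $q/2$, with
\[
\ln|\Net|\le CdD\ln(\Lambda RD/q).
\]
Fix also a $q$-net $\mathcal{G}$ of $B(R-1)$ with $|\mathcal{G}|\le(3R/q)^d$.

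\emph{The locator.} The algorithm knows $\xi=(f_2-m)/\zeta$. Before the first call, it draws $\xi_j$ from its conditional distribution given $\xi$. The resulting pair $(\xi_j,\xi-\xi_j)$ has the original joint law and is independent of the mismatch.

When called at $x$, the locator takes a nearest $\bar x\in\mathcal{G}$ and makes one observation $y_u$ at each input $\bar x+hu$. These inputs are within $q+\varrho\le\eta$ of $x$. It maximizes the score
\[
S(p)=\sum_{u\in\mathcal{U}}y_u\,\xi_j(p_u)
\]
over $p\in\Net$ and returns the entry $p_0$ of a maximizer.

\emph{Mean of the score.} Draw the noise of all calls in advance, indexed by the number of the call and by $u$. Fix a call number, a point $\bar x\in\mathcal{G}$ and a pattern $p\in\Net$. A union bound over these three choices will cover the adaptive placement of the calls.

Let $\mathcal{F}$ be generated by the mismatch, $\xi-\xi_j$ and the noise. It is independent of $\xi_j$. Put $z_u=\psi(\bar x+hu)$. By \eqref{eq:stein},
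\[
\E[S(p)\mid\mathcal{F}]=\zeta\sum_ua_u\,k_j(z_u-p_u),
\]
where $a_u=\E[\varphi'(f_2(z_u))\mid\mathcal{F}]\ge1/\Lambda$ does not depend on $p$. Let
\[
\bar S=\zeta v_j\sum_ua_u\ge\zeta v_jn/\Lambda .
\]
The array $(z_u)$ is a pattern. By \eqref{eq:band}, its approximation in $\Net$ has conditional mean score at least $e^{-1/4}\bar S$.

On the other hand, suppose that $|x-\bar x|\le q$ and $|p_0-\psi(x)|>\eta$. Then \eqref{eq:geom} gives $|p_u-z_u|\ge\eta-\Lambda q-2\Lambda\varrho\ge2q$ for all $u$. The conditional mean score of such a pattern is at most $e^{-1}\bar S$. Since $e^{-1/4}-e^{-1}>2/5$, it suffices that all scores be within $\zeta v_jn/(5\Lambda)$ of their conditional means.

\emph{Fluctuation of the score.} In every pattern, $|p_u-p_{u'}|\ge2\sqrt D\,q\,|u-u'|$. By \eqref{eq:band}, the Gram matrix of $k_j$ on a pattern has row sums at most
\[
v_j\Big(\sum_{l\in\mathbb{Z}}e^{-Dl^2}\Big)^D\le v_j(1+2/D)^D\le e^2v_j .
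\]
Given $\mathcal{F}$, we can therefore write $(\xi_j(z_u))_u=A_1G$ and $V:=(\xi_j(p_u))_u=A_2G$, where $G$ is standard Gaussian and $\|A_1\|,\|A_2\|\le e\sqrt{v_j}$. As a function of $G$, the score satisfies
\[
|\nabla S|\le e\sqrt{v_j}\,\big(\Lambda|V|+|y|\big).
\]
By Assumptions~\ref{as:sim} and~\ref{as:mis}, each $y_u$ and each $\Lambda V_u$ has $L^\beta$ norm at most $C\sqrt\beta(\Lambda^3R+\sigma)$. We apply \eqref{eq:pisier} conditionally, integrate, and use Minkowski's inequality to obtain
\[
\big\|S-\E[S\mid\mathcal{F}]\big\|_{L^\beta}\le C\beta\sqrt{nv_j}\,(\Lambda^3R+\sigma).
\]
Take $\beta=\ln(3K|\mathcal{G}||\Net|/\delta)$. By Markov's inequality and the union bound, with probability at least $1-\delta/3$ no deviation exceeds $e$ times the right-hand side. It is thus enough that
\[
n\ge\frac{C\Lambda^2\beta^2(\Lambda^3R+\sigma)^2}{\zeta^2v_j}.
\]

\emph{Choice of the lattice.} Since $D\le d$, we have $\beta\le\poly M$ and $1/v_j\le\poly M^{4\nu}$. The last condition therefore follows from
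\[
M^{D-4\nu-2}\ge H:=\poly\,(1+\sigma^2)\zeta^{-2},
\]
where $H$ does not depend on $M$ or $D$. For the first claim take $D=\lceil4\nu\rceil+3$ and $M=\lceil H\rceil$. For the second take $M=2$ and $D=\lceil\log_2H+4\nu+2\rceil\le C\ln\Theta$, so that $n\le CH$.
\end{IEEEproof}

The preceding lemmas combine to the main result.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:sim} and~\ref{as:mis} hold. The problem of Definition~\ref{def:solve} can be solved with the following numbers of evaluations of the main task.

$\bm{(i)}$ Under (F$_s$) with $s>\nu$,
\[
N\le\poly\,\big(1+\sigma^2\zeta^{-2s/(s-\nu)}\big).
\]

$\bm{(ii)}$ Under (B), for every $\nu>1$ and $d\ge4\nu+4$,
\[
N\le\big(\poly\,(1+\sigma^2)/\zeta\big)^C .
\]
If $d\ge C\ln\Theta$, then $N\le\poly\,(1+\sigma^2)\zeta^{-2}$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:nav} with the locator of Lemma~\ref{lem:freq} or of Lemma~\ref{lem:bayes}.
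\end{IEEEproof}

For example, let $f_2=\xi$ and $f_1(x)=\xi(x+a)$. The correlation of the tasks at equal inputs is $k(a)$, which decays exponentially in $|a|$. The cost in Theorem~\ref{th:upper} grows only polynomially in $|a|$. A vanishing correlation therefore does not make a simulator useless.

\subsection*{Practical Considerations}
The safety argument in Lemma~\ref{lem:nav} uses only the Lipschitz bound on $f_1$ and the accuracy of the averages. If the assumed relation between the tasks is wrong but this bound holds, the algorithm remains safe.

The theorem counts evaluations of the main task. Planning and matching are exhaustive searches in the simulator, and the degree of $\poly$ has not been optimized. Some exponential effort is unavoidable: Proposition~\ref{prop:single} below, read with $f_1=f_2$, bounds the total number of noisy evaluations of both tasks. Note also that the algorithm may evaluate in $\X$, which is larger than the ball containing $\mathcal{R}$. The lower bounds grant the same freedom.

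\section{Lower Bounds}
\subsection{Single-Task}
Without the simulator, the problem is exponentially hard even under the zero-mean prior.

\begin{proposition}\label{prop:single}
Let $f_1=\xi$, $\Lambda=\sigma=\eps=1$, $\Delta=0$, $\delta=1/4$ and $T=\infty$. There is a constant $C_0$ such that, for $\ell=d^{C_0}$ and all large $d$, no algorithm without access to $f_2$ solves the problem with $2^d$ evaluations.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:single}.
\end{IEEEproof}

With access to $f_2$, Theorem~\ref{th:upper} solves the same problem with $d^C$ evaluations.

\subsection{Multi-Task}
Define
\[
\kappa=\begin{cases}
2&\text{under (B)},\\
2s/(s-\nu)&\text{under (F$_s$) with }s>\nu,\\
\infty&\text{under (F$_s$) with }s\le\nu .
\end{cases}
\]

\begin{theorem}\label{th:lower}
Let $\sigma=\eps=1$, $\delta=1/4$, $\ell=2$ and $T=12$, and let $\Lambda$ be a sufficiently large constant. For every $d\ge4$ there is a mean $m$ such that, for all $\zeta\le cd^{-2}$, every algorithm that solves the problem needs
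\[
N\ge c\min\big\{2^d,\,(\zeta d^2)^{-\kappa}\big\}
\]
evaluations. For $\kappa=\infty$ this reads $N\ge c\,2^d$. The bound holds even if $\varphi=\id$ and $r=0$ are known.
\end{theorem}

We hide a well at one of exponentially many places, as in \cite{scarlett}. The fluctuations of $\xi$ would reveal the place. We therefore put the well on a slope, where a small warp cancels their smooth part exactly.

\begin{IEEEproof}
Write $z^{(1)}$ for the first coordinate of $z$, and let
\begin{align*}
m(z)&=\max\{-10,\min\{z^{(1)},10\}\}-W(z),\\
W(z)&=15\max\{0,1-16|z|\}.
\end{align*}
Let $\mathcal{E}$ be the event of Lemma~\ref{lem:reg} for the ball $\Z$ and $\delta=1/4$. The radius of $\Z$ is a constant. On $\mathcal{E}$ we have $\zeta|\xi|\le1$ on $\Z$.

\emph{The warps.} Fix smooth radial cutoffs $\vartheta_1,\vartheta_2$ with profiles independent of $d$. Let $\vartheta_1=1$ on $B(2)$, $\vartheta_1=0$ outside $B(6)$ and $|\nabla\vartheta_1|\le1/2$. Let $\vartheta_2=1$ on $B(7)$ and $\vartheta_2=0$ outside $B(8)$.

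Choose a $1/2$-separated set $\mathcal{V}$ of at least $2^{d-1}$ points in the unit ball of $\e_1^\perp$. For $u\in\mathcal{V}$, the map
\[
\Gamma_u(x)=x-\vartheta_1(x)u
\]
is a diffeomorphism. It preserves the first coordinate, maps $B(6)$ onto itself and is the identity elsewhere.

For an integer $0\le j_0\le d$, put $\xi_<=\sum_{j<j_0}\xi_j$, $\xi_>=\xi-\xi_<$ and
\[
\chi(z)=z+\zeta\,\vartheta_2(z)\,\xi_<(z)\,\e_1 .
\]
Outside $\mathcal{E}$, set $\chi=\id$ instead. By Lemma~\ref{lem:reg}, the derivatives of $\chi-\id$ of orders $0,\dots,s$ are bounded by the left-hand side of
\begin{equation}\label{eq:absorb}
C\zeta d^2\,2^{j_0\max\{s-\nu,0\}}\le1/16 .
\end{equation}
This inequality holds for $j_0=0$. Under (B) take $j_0=0$, so that $\chi=\id$. Under (F$_s$) take the largest $j_0\le d$ that satisfies \eqref{eq:absorb}.

In both cases $\chi$ is a diffeomorphism that moves points by at most $1/16$. By the chain rule and the inverse function theorem, the warps
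\[
\psi_u=\chi^{-1}\circ\Gamma_u
\]
satisfy the required bounds with a constant $\Lambda\ge241$ that depends only on $s$. This $\Lambda$ also covers $m$. We draw $u$ uniformly from $\mathcal{V}$, independently of everything else. The resulting mismatch is allowed by the respective view.

\emph{The remaining fluctuation.} On $\mathcal{E}$, Lemma~\ref{lem:reg} gives
\[
\zeta\sup_\Z|\xi_>|\le\gamma:=C\zeta d\,2^{-\nu j_0}.
\]
Under (B), $\gamma\le C\zeta d^2$. Under (F$_s$) with $j_0=d$, which always occurs for $s\le\nu$, we have $\gamma\le C2^{-d}$. Otherwise $s>\nu$, and maximality of $j_0$ gives $2^{-j_0(s-\nu)}\le C\zeta d^2$. Then $\gamma\le C(\zeta d^2)^{s/(s-\nu)}$. In all cases,
\begin{equation}\label{eq:gamma}
\gamma^2\le C\max\{4^{-d},(\zeta d^2)^\kappa\}.
\end{equation}

\emph{The main tasks.} Condition on a realization of $(\xi_j)_j$ in $\mathcal{E}$, and let $g_u=f_2\circ\psi_u$. For $|x|\le6$, the point $z=\psi_u(x)$ lies in $B(7)$. The first coordinate of $\chi(z)=\Gamma_u(x)$ reads $z^{(1)}+\zeta\xi_<(z)=x^{(1)}$. Therefore
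\[
g_u(x)=x^{(1)}-W(z)+\zeta\xi_>(z).
\]
For $|x|>6$ we have $g_u(x)=f_2(\chi^{-1}(x))$, which does not depend on $u$.

Let $B_u$ be the open ball of radius $1/8$ about $u$. These balls are disjoint. If $W(\psi_u(x))\ne0$, then $|\Gamma_u(x)|<1/8$. This forces $x\in B_u$, because $\Gamma_u$ is injective and translates $B_u$ by $-u$. Define $g(x)=x^{(1)}$ on $B(6)$ and $g=f_2\circ\chi^{-1}$ elsewhere. Then $|g_u-g|\le\gamma$ on $\X\setminus B_u$.

On $\X$ we have $g_u\le11$, so $\mathcal{R}=B(2)$. The point $\psi_u^{-1}(0)\in B_u$ has value at most $-14$, whereas $g_u\ge-11$ on $\X\setminus B_u$. Hence \eqref{eq:goal} requires $\hat x\in B_u$.

\emph{Testing.} Let $\tilde g_u$ equal $g_u$ on $B_u$ and $g$ elsewhere. The simulator is the same for all these main tasks. By the chain rule for relative entropy and Pinsker's inequality, the runs on $g_u$ and $\tilde g_u$ have total variation distance at most $\gamma\sqrt N/2$.

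The runs on $\tilde g_u$ and $g$ can be coupled to agree until an evaluation or the output falls in $B_u$. A run on $g$ meets at most $N+1$ of the balls. Averaging over $u$ and adding the probability that $\mathcal{E}$ fails gives
\[
\frac34\le\frac14+\frac{N+1}{2^{d-1}}+\frac{\gamma\sqrt N}{2}.
\]
Thus $N+1\ge2^{d-3}$ or $N\ge1/(4\gamma^2)$. The claim follows from \eqref{eq:gamma}.
\end{IEEEproof}

To compare the two theorems, keep the constants of Theorem~\ref{th:lower}, set $\zeta=d^{-A}$ with a fixed $A>2$, and let $d\to\infty$. If $\kappa$ is finite, the optimal number of evaluations for the worst mean $m$ is
\[
d^{\kappa A+O(1)},
\]
where the $O(1)$ term is bounded independently of $A$. Both exponents are therefore exact. Under (F$_s$) with $s\le\nu$, including equality, the number is exponential in $d$.

\section{Conclusion and Outlook}
A simulator can make safe global optimization polynomial in the dimension even when its input and output are distorted by unknown nonparametric maps. Its fine structure tells the algorithm where it is, so the warp has to be learned only along the routes that are followed. If the mismatch is independent of the simulator, this works for every Mat\'ern smoothness $\nu>1$. Against the worst mismatch, it works for all means exactly when the mismatch is smoother than the random part of the simulator.

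Several questions remain open. The Bayesian locator uses the polynomial tail of $\pi$ and does not cover the squared exponential kernel. The exponential lower bound for $s\le\nu$ uses a particular mean and a polynomially small amplitude, so it does not decide the zero-mean case. Finally, a practical method would have to replace the exhaustive matching by a local search.

\appendices
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\begin{IEEEproof}
The spectral measure of $e^{-t|z|^2}$ is the centered Gaussian law with covariance $2tI$. The spectral measure of $k_j$ is thus a mixture of such laws with $t\le4^j$, and its mass is $v_j\le C4^{-\nu j}$. After normalization, its projection on any unit vector has $p$-th absolute moment at most $C2^{jp}$ for $p\le2s+2$.

For $z\in B(\varrho)$ and $|v|=1$, put
\[
Y(z,v)=2^{j(\nu-i)}\,\nabla^i\xi_j(z)[v,\dots,v].
\]
The spectral representation and H\"older's inequality give $\E Y^2\le C$ and
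\[
\|Y(z,v)-Y(z',v')\|_{L^2}\le C\big(2^j|z-z'|+|v-v'|\big).
\]
The covering numbers at radius $\alpha\le1$ are therefore at most $(C2^j\varrho/\alpha)^{2d}$. Dudley's entropy bound \cite{adler} yields $\E\sup|Y|\le C\sqrt{d(j+1)\ln\varrho}$.

Apply the Borell--TIS inequality \cite{adler} with failure probability $\delta2^{-j-1}/(s+1)$, and take a union bound over $i$ and $j$. By polarization, the norm of the symmetric form $\nabla^i\xi_j(z)$ is at most $C$ times its largest absolute value on the diagonal of unit vectors. This proves the first claim. The second follows by summing over $j$, since $\nu>1$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}
\begin{IEEEproof}
Let $N\le2^d$. The constants below do not depend on $C_0$, and $d$ is large in terms of $C_0$. By Lemma~\ref{lem:reg} and a Gaussian tail bound, with probability at least $0.9$ we have $|\xi|,|\nabla\xi|\le d$ on $\X$ and all observations are at most $2d$ in absolute value. Call this event $\mathcal{E}$.

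The posterior mean at $z$ is $\bm{k}_z^T(\bm{K}+I)^{-1}\bm{y}$, where $\bm{K}$ is the Gram matrix, $\bm{k}_z$ is the vector of covariances and $\bm{y}$ is the vector of observations. Moreover, $k(z)\le Ce^{-c|z|}$. Suppose that all evaluated inputs are at distance at least $C_1d$ from $z$ and that $\|\bm{y}\|_\infty\le2d$. For a suitable constant $C_1$, the posterior mean is then at most $2dN\,Ce^{-cC_1d}\le1$ in absolute value. The posterior is Gaussian with variance at most $1$.

Let $\mathcal{G}$ be a maximal $1/d$-separated subset of $\X$, and regard the output as one more chosen input. Call $z\in\mathcal{G}$ \emph{approached} if an input within distance $C_1d$ of $z$ is ever chosen. Conditioning on the data available at the first such choice gives, for $t>0$,
\begin{multline*}
\mathbb{P}\{\mathcal{E},\ z\text{ approached},\ \xi(z)\le-1-t\}\\
\le e^{-t^2/2}\,\mathbb{P}\{z\text{ approached}\}.
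\end{multline*}
At most $(N+1)(3C_1d^2)^d$ points are approached. Sum over $z$ with $t=C\sqrt{d\ln d}$, and consider the point of $\mathcal{G}$ nearest to $\hat x$. This shows that $\xi(\hat x)\ge-C\sqrt{d\ln d}$ with probability at least $0.8$.

The ball $\mathcal{R}=B(\ell)$ contains at least $\ell^d$ points at mutual distance at least $1$. Sudakov's minoration and the Borell--TIS inequality \cite{adler} give $\min_{\mathcal{R}}\xi\le-c\sqrt{C_0d\ln d}$ with probability at least $0.9$. For large $C_0$, \eqref{eq:goal} therefore fails with probability at least $0.7$.
\end{IEEEproof}

\end{document}
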